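\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of convergence for gradient descent\\
in the training of ReLU networks with constant targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

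\begin{document}
\maketitle

\begin{abstract}
The risk of a ReLU network is in general neither convex nor differentiable.
Cheridito, Jentzen, Riekert, and Rossmannek proved that gradient descent
nevertheless drives it to zero if the network has one hidden layer and the
target function is constant. We give a short, self-contained proof of their
theorem. After one affine change of coordinates, a gradient step with learning
rate $\gamma$ multiplies the parameter vector by $I-\gamma A$, where $A$ is a
positive semidefinite matrix depending on the current parameters. Up to a
constant factor, the risk is the quadratic form of the same matrix. Convergence
then follows because the eigenvalues of $A$ lie between zero and its trace.
The kink of the ReLU function requires no case distinction, since the
generalized gradient is everywhere the vector of left partial derivatives of
the risk. The proof also allows larger learning rates than the original theorem.
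\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are usually trained by some form of gradient
descent (GD). With the ReLU activation $z\mapsto\max\{z,0\}$ the risk is in
general neither convex nor differentiable, so the classical convergence theory
for GD does not apply. One case in which convergence is known for every width
and every initial value, provided the learning rate is small enough, is that of
a constant target function.

This case was settled for one hidden layer and uniformly distributed scalar
inputs by Cheridito, Jentzen, Riekert, and Rossmannek \cite{CJRR}. For the
extension to stochastic GD and general input distributions see \cite{JR}, and
for the extension to deep ANNs see \cite{HJPRS}. All three articles specify a
Lyapunov function, compute its derivative along the generalized gradient, and
control the discretization error by a separate estimate for that gradient.
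For piecewise linear targets with random initializations see \cite{JRpl}, and
for a general study of generalized gradients of ANNs see \cite{DDJW}.

The purpose of this article is to give a simpler proof of the main result of
\cite{CJRR}. We show that in suitable coordinates GD is a product of symmetric
matrices applied to the initial value, and we read off the result from their
eigenvalues. The following statement contains both \cite[Theorem~4.4]{CJRR} and
its introductory version \cite[Theorem~1.1]{CJRR}. Throughout, $\norm{\cdot}$
and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product.

\begin{theorem}\label{thm:intro}
Let $H\in\N$ and $\alpha\in\R$, and write $\phi\in\R^{3H+1}$ as
$\phi=(w,b,v,c)$ with $w,b,v\in\R^H$ and $c\in\R$. For $z\in\R$ let
$\sigma_\infty(z)=\max\{z,0\}$ and $\sigma_r(z)=r^{-1}\ln(1+r^{-1}e^{rz})$,
$r\in[1,\infty)$. For $r\in[1,\infty]$ let
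\begin{equation}
 \cN_r^\phi(x)=c+\sum_{j=1}^H v_j\sigma_r(w_jx+b_j)
 \qquad\text{and}\qquad
 \cL_r(\phi)=\int_0^1\bigl(\cN_r^\phi(x)-\alpha\bigr)^2\dd x .
\end{equation}
Let $\cG\colon\R^{3H+1}\to\R^{3H+1}$ agree with the limit of the sequence
$(\nabla\cL_r)_{r\in\N}$ wherever it converges, and let
$V(\phi)=\norm{\phi}^2+(c-2\alpha)^2$. Let $\gamma>0$ and
$(\Theta_n)_{n\in\N_0}\subseteq\R^{3H+1}$ satisfy
$\Theta_{n+1}=\Theta_n-\gamma\cG(\Theta_n)$ for all $n\in\N_0$ and
\begin{equation}\label{eq:rate}
 \gamma\,\bigl(V(\Theta_0)-2\alpha^2+1\bigr)<1 .
\end{equation}
Then
\begin{enumerate}[(i)]
\item\label{it:grad} $\cG(\phi)=\nabla\cL_\infty(\phi)$ at every $\phi$ at
 which $\cL_\infty$ is differentiable,
\item\label{it:bound} $\sup_{n\in\N_0}\norm{\Theta_n}\le V(\Theta_0)^{1/2}$, and
\item\label{it:risk} $\lim_{n\to\infty}\cL_\infty(\Theta_n)=0$.
\end{enumerate}
\end{theorem}

Item~\eqref{it:grad} is part of Lemma~\ref{lem:gradient}, and
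items~\eqref{it:bound} and~\eqref{it:risk} are part of Theorem~\ref{thm:gd}.

In Theorem~\ref{thm:intro}, $H$ is the number of hidden neurons, $\alpha$ is the
value of the target function, $\cN_\infty^\phi$ is the function computed by the
ReLU network with parameters $\phi$, and $\cL_\infty$ is its risk. The smooth
activations $\sigma_r$, $r<\infty$, serve only to define the generalized
gradient $\cG$. Condition~\eqref{eq:rate} on the learning rate is weaker than
the hypothesis $\gamma\le(4V(\Theta_0)+2)^{-1}$ of \cite[Theorem~4.4]{CJRR}.
Since $V(\phi)\le(2\norm{\phi}+2|\alpha|)^2$, that hypothesis is in turn weaker
than the hypothesis $\gamma\le(4\norm{\Theta_0}+6|\alpha|+2)^{-2}$ of
\cite[Theorem~1.1]{CJRR}.

The proof rests on two observations. The first is that, in the coordinates
$y=(w,b,v,\sqrt2\,(c-\alpha))$, a single positive semidefinite matrix $A_n$
describes both the $n$-th step and the $n$-th risk:
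\begin{equation}\label{eq:idea}
 y_{n+1}=(I-\gamma A_n)\,y_n,
 \qquad
 4\cL_\infty(\Theta_n)=\langle y_n,A_ny_n\rangle .
\end{equation}
Both identities are exact. They show that $\norm{y_n}$ cannot increase for
small $\gamma$, and that the drop in $\norm{y_n}^2$ controls the risk. We
therefore need no derivative of a Lyapunov function, no estimates for the
integrals that make up $\cG$, and no Taylor remainder.
Proposition~\ref{prop:linear} and inequality~\eqref{eq:step} below take the
place of \cite[Lemma~2.10, Propositions~2.12--2.14, Lemma~4.1, and
Corollary~4.2]{CJRR}. The second observation is that $\cG$ is the vector of
\emph{left} partial derivatives of $\cL_\infty$ at every point, because the
inputs are nonnegative. The computation which gives the formula for $\cG$ thus
also gives item~\eqref{it:grad}. This replaces the six statements from
Lemma~2.4 to Corollary~2.9 of \cite{CJRR}, where null sets are removed and
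neurons with $w_j=b_j=0$ are treated separately.

Several ingredients come from earlier work. We have
$\norm{y}^2=V(\phi)-2\alpha^2$, so the quantity that decreases is, up to a
constant, the Lyapunov function discovered in \cite{CJRR};
identity~\eqref{eq:idea} explains its form. The concluding induction and
telescoping sum are also those of \cite{CJRR}. Behind \eqref{eq:idea} is
Euler's identity for homogeneous networks, a standard tool (see, e.g.,
\cite{BB,LPRS,LL}). Meltzer, Chen, and Liu \cite[Section~3.3]{MCL} combine it
with a bound for the tangent kernel to show that the weight norm of a two-layer
network without biases decreases under GD on a single data point with label
zero. Their learning rate bound for quadratic models with bias
\cite[Table~1]{MCL} has the same form as \eqref{eq:rate}. The recursion
\eqref{eq:idea} is a batch version of the Widrow--Hoff rule for linear
regression, whose cumulative loss is classically bounded by tracking a squared
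distance \cite{CLW}. Finally, one-sided (right) partial derivatives of the risk
appear in the landscape analysis \cite{CJR}. What we add is the reduction of
the theorem to \eqref{eq:idea} and the proof of item~\eqref{it:grad} by left
derivatives. None of the cited results is used in the proofs.

Section~\ref{sec:gradient} fixes the notation and computes $\cG$.
Section~\ref{sec:gd} derives \eqref{eq:idea} and deduces convergence, first for
deterministic and then for random initial values.

\section{The risk functions and their gradients}\label{sec:gradient}

In this section we differentiate the smoothed risks and the ReLU risk in one
computation. The resulting integral formula for $\cG$ is that of
\cite[Proposition~2.3]{CJRR}.

\subsection{Notation for rectified networks}

\begin{setting}\label{setting}
Let $H$, $\alpha$, $\sigma_r$, $\cN_r$, $\cL_r$, $\cG$, and $V$ be as in
Theorem~\ref{thm:intro}. Let $s_r$ be the left derivative of $\sigma_r$, that
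is, $s_r(z)=(1+re^{-rz})^{-1}$ for $r\in[1,\infty)$ and
$s_\infty=\mathbf{1}_{(0,\infty)}$. For $\phi=(w,b,v,c)\in\R^{3H+1}$,
$x\in[0,1]$, and $r\in[1,\infty]$ abbreviate $z_j=w_jx+b_j$ and let
\begin{equation}
 p_r^\phi(x)=\Bigl(\bigl(v_jx\,s_r(z_j)\bigr)_{j=1}^H,\;
 \bigl(v_js_r(z_j)\bigr)_{j=1}^H,\;
 \bigl(\sigma_r(z_j)\bigr)_{j=1}^H,\;1\Bigr)\in\R^{3H+1}
\end{equation}
and $Y(\phi)=(w,b,v,\sqrt2\,(c-\alpha))\in\R^{3H+1}$. Write $\nabla^-$ for the
vector of left partial derivatives with respect to $\phi$.
\end{setting}

\subsection{The generalized gradient as a left gradient}

\begin{lemma}\label{lem:gradient}
In Setting~\ref{setting}, every $\phi\in\R^{3H+1}$ satisfies
\begin{equation}\label{eq:G}
 \cG(\phi)=2\int_0^1\bigl(\cN_\infty^\phi(x)-\alpha\bigr)\,p_\infty^\phi(x)\dd x
 =\nabla^-\cL_\infty(\phi).
\end{equation}
In particular, $\cG(\phi)=\nabla\cL_\infty(\phi)$ if $\cL_\infty$ is
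differentiable at $\phi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Let $r\in[1,\infty]$. For $x\in[0,1]$, lowering $w_j$ or $b_j$ cannot raise
$z_j$, and hence $\nabla^-\cN_r^\phi(x)=p_r^\phi(x)$. As $\sigma_r$ is
$1$-Lipschitz, the difference quotients of $(\cN_r^\phi(x)-\alpha)^2$ at $\phi$
with steps of size at most $1$ are bounded uniformly in $x\in[0,1]$. Bounded
convergence gives
\begin{equation}\label{eq:left}
 \nabla^-\cL_r(\phi)=2\int_0^1\bigl(\cN_r^\phi(x)-\alpha\bigr)\,p_r^\phi(x)\dd x .
\end{equation}
For $r=\infty$ this is the second equality in \eqref{eq:G}. For $r<\infty$ the
function $\cN_r^\phi(x)$ is smooth in $(\phi,x)$, so the left side of
\eqref{eq:left} is $\nabla\cL_r(\phi)$. Now let $r\to\infty$. We have
$0\le s_r\le1$, $s_r\to s_\infty$ pointwise, and $0\le\sigma_r(0)\le1/r$. Thus
$\sigma_r(z)=\sigma_r(0)+\int_0^zs_r(t)\dd t$ tends to $\sigma_\infty(z)$ and
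satisfies $|\sigma_r(z)|\le1+|z|$. The integrands in \eqref{eq:left} therefore
converge boundedly to the integrand in \eqref{eq:G}, which proves the first
equality.
\end{proof}

\section{Convergence of gradient descent}\label{sec:gd}

We first write a single GD step in the form \eqref{eq:idea} and then iterate it.

\subsection{Matrix form of a gradient step}

\begin{prop}\label{prop:linear}
In Setting~\ref{setting}, let $\phi\in\R^{3H+1}$ and $y=Y(\phi)$. Then there is
a symmetric positive semidefinite matrix $A$ such that, for all $\gamma>0$,
\begin{equation}\label{eq:linear}
 Y\bigl(\phi-\gamma\cG(\phi)\bigr)=(I-\gamma A)\,y,\qquad
 \langle y,Ay\rangle=4\cL_\infty(\phi),\qquad
 \tr A\le2\bigl(\norm{y}^2+1\bigr).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $q(x)$ be the column vector $p_\infty^\phi(x)$ with its last entry
multiplied by $\sqrt2$, and let $A=\int_0^1q(x)q(x)^{\top}\dd x$. This matrix
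is symmetric and positive semidefinite. Since $zs_\infty(z)=\sigma_\infty(z)$
for all $z\in\R$,
\begin{equation}
 \langle q(x),y\rangle
 =\sum_{j=1}^Hv_j\bigl(z_js_\infty(z_j)+\sigma_\infty(z_j)\bigr)+2(c-\alpha)
 =2\bigl(\cN_\infty^\phi(x)-\alpha\bigr).
\end{equation}
By \eqref{eq:G}, the vector $Ay=\int_0^1\langle q(x),y\rangle\,q(x)\dd x$ is
therefore $\cG(\phi)$ with its last entry multiplied by $\sqrt2$. This is the
first claim. Likewise
$\langle y,Ay\rangle=\int_0^1\langle q(x),y\rangle^2\dd x=4\cL_\infty(\phi)$.
Finally, $\tr A=\int_0^1\norm{q(x)}^2\dd x$, and the Cauchy--Schwarz inequality
$z_j^2\le(x^2+1)(w_j^2+b_j^2)$ gives, for $x\in[0,1]$,
\[
 \norm{q(x)}^2\le(x^2+1)\sum_{j=1}^H\bigl(v_j^2+w_j^2+b_j^2\bigr)+2
 \le2\bigl(\norm{y}^2+1\bigr).\qedhere
\]
\end{proof}

\subsection{Convergence of the risks}

The identity $c^2+(c-2\alpha)^2=2(c-\alpha)^2+2\alpha^2$ shows that
\begin{equation}\label{eq:V}
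 V(\phi)=\norm{Y(\phi)}^2+2\alpha^2 .
\end{equation}
Condition~\eqref{eq:rate} thus says exactly that the number $\delta$ in the
next theorem is positive.

\begin{theorem}\label{thm:gd}
In Setting~\ref{setting}, let $\gamma>0$ and
$(\Theta_n)_{n\in\N_0}\subseteq\R^{3H+1}$ satisfy
$\Theta_{n+1}=\Theta_n-\gamma\cG(\Theta_n)$ for all $n\in\N_0$, and suppose
that $\delta=1-\gamma(\norm{Y(\Theta_0)}^2+1)$ is positive. Then
\begin{enumerate}[(i)]
\item $\sup_{n\in\N_0}\norm{\Theta_n}\le V(\Theta_0)^{1/2}$ and
\item $\sum_{n=0}^\infty\cL_\infty(\Theta_n)\le\norm{Y(\Theta_0)}^2/(8\gamma\delta)$,
 so that $\lim_{n\to\infty}\cL_\infty(\Theta_n)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $y_n=Y(\Theta_n)$, and let $A_n$ be the matrix of
Proposition~\ref{prop:linear} at $\Theta_n$. Its eigenvalues lie in
$[0,\tr A_n]$, so $\norm{A_ny_n}^2\le(\tr A_n)\langle y_n,A_ny_n\rangle$.
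With \eqref{eq:linear} we obtain
\begin{equation}\label{eq:step}
\begin{split}
 \norm{y_{n+1}}^2=\norm{(I-\gamma A_n)y_n}^2
 &\le\norm{y_n}^2-\gamma(2-\gamma\tr A_n)\langle y_n,A_ny_n\rangle\\
 &\le\norm{y_n}^2-8\gamma\bigl[1-\gamma(\norm{y_n}^2+1)\bigr]\cL_\infty(\Theta_n).
\end{split}
\end{equation}
If $\norm{y_n}\le\norm{y_0}$, the square bracket is at least $\delta>0$. By
induction, therefore,
\begin{equation}
 \norm{y_n}^2+8\gamma\delta\sum_{k=0}^{n-1}\cL_\infty(\Theta_k)\le\norm{y_0}^2
 \qquad\text{for all }n\in\N_0 .
\end{equation}
This proves (ii). By \eqref{eq:V} it also gives
$\norm{\Theta_n}^2\le V(\Theta_n)\le V(\Theta_0)$, which is (i).
\end{proof}

Lemma~\ref{lem:gradient} and Theorem~\ref{thm:gd} together prove
Theorem~\ref{thm:intro}.

\begin{remark}
The constant $1$ on the right side of \eqref{eq:rate} cannot be increased. Take
$\gamma=1$ and $\Theta_0=(0,0,0,\alpha+\varepsilon)$ with $\varepsilon\ne0$.
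The left side of \eqref{eq:rate} is then $1+2\varepsilon^2$. By \eqref{eq:G} we
have $\Theta_n=(0,0,0,\alpha+(-1)^n\varepsilon)$, so the risk equals
$\varepsilon^2$ for all $n$.
\end{remark}

\subsection{Random initial values}

The bounds in Theorem~\ref{thm:gd} are uniform on sublevel sets of $V$, so they
pass to random initial values. The next statement contains
\cite[Corollary~4.6]{CJRR}: for initial values in $[-a,a]^{3H+1}$ take
$R=3a^2(3H+1)+8\alpha^2$.

\begin{cor}\label{cor:random}
In Setting~\ref{setting}, let $R,\gamma>0$ satisfy $\gamma(R+1)<1$. Let
$\Theta_0$ be a random vector in $\R^{3H+1}$ with $V(\Theta_0)\le R$ for every
outcome, and let $\Theta_{n+1}=\Theta_n-\gamma\cG(\Theta_n)$ for $n\in\N_0$.
Then $\sup_n\norm{\Theta_n}\le R^{1/2}$ and $\cL_\infty(\Theta_n)\to0$ for
every outcome, and $\E[\cL_\infty(\Theta_n)]\to0$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
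Theorem~\ref{thm:gd} applies to every outcome with $\delta\ge1-\gamma(R+1)$. It
gives the first two claims and the bound
$\sum_n\cL_\infty(\Theta_n)\le R/\bigl(8\gamma(1-\gamma(R+1))\bigr)$. By
\eqref{eq:G} the map $\cG$ is Borel measurable, so we may take expectations.
Hence $\sum_n\E[\cL_\infty(\Theta_n)]<\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB}
{\sc Brandfonbrener, D., and Bruna, J.}
\newblock Geometric insights into the convergence of nonlinear TD learning.
\newblock {\em arXiv:1905.12185\/} (2019).

\bibitem{CLW}
{\sc Cesa-Bianchi, N., Long, P.~M., and Warmuth, M.~K.}
\newblock Worst-case quadratic loss bounds for a generalization of the
Widrow--Hoff rule.
\newblock In {\em Annual Conference on Computational Learning Theory\/} (1993),
pp.~429--438.

\bibitem{CJRR}
{\sc Cheridito, P., Jentzen, A., Riekert, A., and Rossmannek, F.}
\newblock A proof of convergence for gradient descent in the training of
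artificial neural networks for constant target functions.
\newblock {\em arXiv:2102.09924\/} (2021).

\bibitem{CJR}
{\sc Cheridito, P., Jentzen, A., and Rossmannek, F.}
\newblock Landscape analysis for shallow neural networks: complete
classification of critical points for affine target functions.
\newblock {\em arXiv:2103.10922\/} (2021).

\bibitem{DDJW}
{\sc Dereich, S., Do, T., Jentzen, A., and Weber, F.}
\newblock Mathematical analysis of the gradients in deep learning.
\newblock {\em arXiv:2501.15646\/} (2025).

\bibitem{HJPRS}
{\sc Hutzenthaler, M., Jentzen, A., Pohl, K., Riekert, A., and Scarpa, L.}
\newblock Convergence proof for stochastic gradient descent in the training of
deep neural networks with ReLU activation for constant target functions.
\newblock {\em arXiv:2112.07369\/} (2021).

\bibitem{JR}
{\sc Jentzen, A., and Riekert, A.}
\newblock A proof of convergence for stochastic gradient descent in the
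training of artificial neural networks with ReLU activation for constant target
functions.
\newblock {\em Zeitschrift f\"ur Angewandte Mathematik und Physik 73}, 5
(2022), Article 188.

\bibitem{JRpl}
{\sc Jentzen, A., and Riekert, A.}
\newblock A proof of convergence for the gradient descent optimization method
with random initializations in the training of neural networks with ReLU
activation for piecewise linear target functions.
\newblock {\em Journal of Machine Learning Research 23}, 260 (2022), 1--50.

\bibitem{LPRS}
{\sc Liang, T., Poggio, T., Rakhlin, A., and Stokes, J.}
\newblock Fisher--Rao metric, geometry, and complexity of neural networks.
\newblock {\em arXiv:1711.01530\/} (2017).

\bibitem{LL}
{\sc Lyu, K., and Li, J.}
\newblock Gradient descent maximizes the margin of homogeneous neural networks.
\newblock {\em arXiv:1906.05890\/} (2019).

\bibitem{MCL}
{\sc Meltzer, D., Chen, M., and Liu, J.}
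\newblock Catapult dynamics and phase transitions in quadratic nets.
\newblock {\em arXiv:2301.07737\/} (2023).

\end{thebibliography}
\end{document}
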